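\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathsf{E}}
\newcommand{\rmse}{\mathsf{rmse}}
\newcommand{\mse}{\mathsf{mse}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\dml}{\hat\psi_{1,n}}
\newcommand{\rob}{\hat\psi_{\mathrm{rob}}}
\allowdisplaybreaks

\title{On the Price of Never Being Worse than Double Machine Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The error of the double machine learning (DML) estimator is at most the product of its two nuisance errors plus $O(n^{-1/2})$, whatever the covariate distribution. Higher-order estimators converge faster over H\"older classes. We determine when one estimator can have both properties. We treat the expected conditional variance, the expected conditional covariance and the treatment-specific mean, with bounded responses, overlap, and two nuisance functions of common known smoothness $s<d/4$. Call an estimator \emph{robust} if it keeps the DML bound, up to a constant factor, at every law. When the unknown design density is also $s$-smooth, the minimax rate is $n^{-4s/(4s+d)}$, but we prove that the best rate of a robust estimator is $n^{-3s/(2s+d)}$. In this case we also find the whole trade-off between the rate and the factor. We show that every minimax estimator errs by the minimax rate at some law where DML is root-$n$ consistent. More generally, we find the best robust rate for each density smoothness $\gamma\ge sd/(2s+2d)$. It has four regimes, and for $\gamma\ge s$ it equals the minimax rate if and only if $\gamma\ge 3sd/(4s+2d)$. For the conditional variance, it is attained by an estimator whose mean squared error is at every law at most $1+o(1)$ times that of DML, plus $n^{-2}$. All rates are up to logarithmic factors. The upper bounds hold for arbitrary bounded black-box nuisance estimates, and the lower bounds for estimates interior to the H\"older class.
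\end{abstract}

\section{Introduction}

Estimators of causal functionals are justified in two ways. The DML estimator \citep{chern18} has an error bound that involves only the accuracy of two black-box nuisance estimates. This bound is minimax in the structure-agnostic (SA) models of \citet{bkw}; see also \citet{js25}. Higher-order influence function (HOIF) estimators are instead minimax over H\"older classes \citep{robins08,robins17}. A practitioner would like to have both guarantees.

\citet{lmr26} took a step in this direction. For functionals with monotone bias, such as the expected conditional variance, they showed that a second-order estimator asymptotically dominates DML. For the expected conditional covariance, they showed that it keeps the DML rate. Their estimators use $k=o(n)$ basis functions, so that the Gram matrix can be estimated. When the smoothness is below $d/4$, however, minimax estimation calls for $k\gg n$. Replying to \citet{kbw20}, \citet[Section~4]{lmr20b} observed that a poor density estimate can then make a HOIF estimator more biased than DML, and they fell back on $k<n$. This leaves open whether the conflict lies in the known estimators or in the problem. We show that it lies in the problem, and we measure it.

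We observe $n$ independent copies of $O=(X,A,Y)$, with $X\in[0,1]^d$ and $A,Y\in[0,1]$. The pilot estimates $\hat a,\hat b$ are fixed functions with the same ranges as the nuisance functions $a,b$. Fix a constant $M\ge16$. We consider three functionals.
\begin{itemize}[leftmargin=*]
\item The \emph{expected conditional covariance} (ECC) is $\psi=\E\,\mathsf{cov}(A,Y\mid X)$. Here $a=\E(A\mid X)$, $b=\E(Y\mid X)$ and $\dml=\mathbb P_n[(A-\hat a)(Y-\hat b)]$. Set $S=1$.
\item The \emph{expected conditional variance} (ECV) is the case $Y=A$ and $\hat b=\hat a$.
\item The \emph{treatment-specific mean} is $\psi=\E\,b(X)$. Here $A$ is binary, $a=1/\E(A\mid X)\le M$, $b=\E(Y\mid X,A=1)$ and $\dml=\mathbb P_n[A\hat a(Y-\hat b)+\hat b]$. Set $S=A$.
\end{itemize}
Let $\calP$ be the set of all such laws. It places no restriction on the distribution of $X$. Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\nu)$, where $\nu(\cdot)=\E[S1\{X\in\cdot\}]$. Put
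\[
u=a-\hat a,\qquad v=b-\hat b,\qquad B=\langle u,v\rangle .
\]
The bias of $\dml$ is $B$ for the first two functionals and $-B$ for the third. Its standard deviation is at most $(M+1)n^{-1/2}$.

\subsection*{Our Contribution}

\begin{definition}[Robustness]\label{def:rob}
An estimator $T$, possibly randomized, is \emph{$K$-robust} if its root mean squared error satisfies
\begin{equation}\label{eq:rob}
\rmse_P(T)\le K\|u\|\|v\|+2Mn^{-1/2}\qquad\text{for every }P\in\calP .
\end{equation}
\end{definition}

DML is $1$-robust. Any larger constant could replace $2M$ in all that follows. Robustness with a fixed $K$ says that $T$ matches the DML bound in all SA models at once, whatever their radii. Every estimator that asymptotically dominates DML over $\calP$, in the sense of \citet{lmr26}, is robust.

\begin{definition}[H\"older model]
The model $\calH=\calH(s,\gamma)$ consists of the laws in $\calP$ for which $\nu$ has a Lebesgue density $g\ge1/M$ and $\|a\|_{C^s},\|b\|_{C^s},\|g\|_{C^\gamma}\le M$. We call $g$ the design density. Let
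\[
\mathfrak R_n(K)=\inf_{T\ K\text{-robust}}\ \sup_{P\in\calH}\rmse_P(T).
\]
The pilots are \emph{interior} if their $C^s$ norms are at most $M/2$ and their values lie in $[1/4,3/4]$. For the treatment-specific mean, the range required of $\hat a$ is $[5/4,4]$ instead.
\end{definition}

Throughout, $0<s<d/4$. Define the rates $\rho_n=n^{-4s/(4s+d)}$ and $\tau_n=n^{-3s/(2s+d)}$, and the thresholds
\[
\gamma_0=\frac{sd}{2s+2d}\ <\ s\ <\ \gamma_1=\frac{5sd}{4s+4d}\ <\ \gamma_2=\frac{3sd}{4s+2d}.
\]
Define the exponent
\begin{equation}\label{eq:beta}
\beta=\beta(s,\gamma)=
\begin{cases}
\dfrac{3s}{2s+d}, & \gamma_0\le\gamma\le s,\\[2ex]
\dfrac{6s\gamma}{4s\gamma+d(s+\gamma)}, & s\le\gamma\le\gamma_1,\\[2ex]
\dfrac{8\gamma}{4\gamma+3d}, & \gamma_1\le\gamma\le\gamma_2,\\[2ex]
\dfrac{4s}{4s+d}, & \gamma\ge\gamma_2 .
\end{cases}
\end{equation}
It is continuous in $\gamma$ and strictly increasing on $[s,\gamma_2]$.

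\begin{theorem}\label{thm:main}
Let $0<s<d/4$ and $\gamma\ge\gamma_0$. For each of the three functionals, the following hold for all large $n$.
\begin{enumerate}[label=(\roman*)]
\item For arbitrary pilots there is a $3$-robust estimator $\rob$, depending on $(s,\gamma,M)$, with
\[
\sup_{P\in\calH}\rmse_P(\rob)\le n^{-\beta}(\log n)^C .
\]
For the ECV it also satisfies
\begin{equation}\label{eq:dom}
\mse_P(\rob)\le\{1+o(1)\}\,\mse_P(\dml)+n^{-2}\qquad\text{uniformly in }P\in\calP .
\end{equation}
\item For interior pilots and every fixed $K\ge1$, there is $c_K>0$ with $\mathfrak R_n(K)\ge c_Kn^{-\beta}$. This remains true if \eqref{eq:rob} is required only of laws whose covariate density lies in $[1/(CK),CK]$.
\end{enumerate}
\end{theorem}

For $\gamma\ge s$, the unconstrained minimax rate over $\calH$ is $\rho_n$ \citep{robins08,robins09,robins17}. We reprove this up to logarithms, so that no step depends on a comparison of models. Thus, for $\gamma\ge s$ and interior pilots, \emph{a robust estimator can be minimax up to logarithms if and only if $\gamma\ge\gamma_2$}. Below $\gamma_2$ the price is a power of $n$.

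The theorem also shows that robustness does not require $k<n$. Take $\gamma=s=d/8$. The DML bound with rate-optimal pilots is $n^{-1/5}$, and estimators with $k<n$ reach about $n^{-1/4}$. The best robust rate is $n^{-3/10}$, and the minimax rate is $n^{-1/3}$. By \eqref{eq:dom}, domination for the ECV costs no more than robustness. The term $n^{-2}$ is immaterial when $n\,\mathsf{var}(\dml)$ is bounded below, as in \citet{lmr26}.

\begin{remark}[Where the price comes from]
Divide the cube into $k\gg n$ cells. Pairs of observations in a common cell measure $\int uvg^2$, with noise $\sqrt k/n$. The bias is $\int uvg$. Large errors on a few unusually dense cells can produce the same pairs as small errors on all cells, while producing a much smaller bias. A minimax estimator must make the full correction in the second case, and a robust estimator must not make it in the first. Telling them apart takes triples, whose noise is $k/n^{3/2}$. Balancing this with $k^{-2s/d}$ gives $\tau_n$. When $g$ is smoother, dense cells can be excluded at a coarser scale by triples or quadruples, which gives the two middle regimes.
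\end{remark}

\begin{remark}[Trained pilots]
The lower bound extends to pilots that are learned. Suppose that they are trained on $n$ further observations. Suppose also that, for one interior pair $(a_0,b_0)$ and every law, $\E\|\hat a-a\|^2\le C(\|a_0-a\|^2+n^{-1/2})$, and likewise for $\hat b$. This is the type of oracle inequality that cross-validation provides when $a_0,b_0$ are among the candidates. If $T$ is $K$-robust given the pilots, then $\E|T-\psi|\le C'K(\|a-a_0\|^2+n^{-1/2})$ whenever $a-a_0=b-b_0$. The proof of Theorem~\ref{thm:main}(ii) uses nothing more, so its conclusion holds for $T$.
\end{remark}

\begin{remark}[Earlier work]
Adapting to unknown smoothness is known to cost a logarithmic factor \citep{el96,lmrt21}. \citet{bonvini24} and \citet{gu26} study optimal rates under other forms of black-box information. Our question is different, because one estimator must meet two guarantees. Rough designs can slow functional estimation \citep{al26}, but here a price appears even where the design is smooth enough to leave the minimax rate unchanged.

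Several tools are borrowed. Lower confidence bounds without assumptions go back to \citet{donoho88}, and \citet{lmr20a,lmr24} applied such bounds to the bias of DML. Lemma~\ref{lem:init} is a version of the HOIF estimators of \citet{robins08,robins17}; see also \citet{kp96} and \citet{nr18}. Poissonization and moment matching are standard for lower bounds \citep{wy16}, and \citet{kv18} proved related limits for regression with unknown design covariance.
\end{remark}

\section*{Notation and Organization}

Constants $c,C>0$, and those hidden in $\lesssim$ and $\asymp$, depend only on $(d,s,\gamma,M)$ unless marked. Put $\ell=\log^2n$, and write $x\preceq y$ for $x\le\ell^Cy$. An event holds \emph{with high probability} (w.h.p.) if its complement has probability smaller than every power of $n$, uniformly in the laws and pilots concerned. The Lebesgue $L^2$ norm is $\|\cdot\|_2$.

A \emph{resolution} is a power $j$ of $2^d$. The \emph{$j$-cubes} are the $j$ congruent dyadic cubes that partition $[0,1]^d$. Let $D=\lceil s\vee\gamma\rceil$. Let $\Pi_j$ and $\Pi_j^+$ be the Lebesgue projections onto functions that are polynomials on each $j$-cube, of degree at most $D$ and $2D$ respectively. Their kernels are bounded by $Cj$ and vanish unless both arguments share a $j$-cube. We use the standard bound $\|f-\Pi_jf\|_\infty\le Cj^{-s/d}\|f\|_{C^s}$ and its analogues for $\gamma$ and $\Pi_j^+$.

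Section~\ref{sec:upper} constructs $\rob$. Section~\ref{sec:lower} constructs the priors for the lower bound and gives the trade-off between $K$ and the rate. Section~\ref{sec:end} concludes. The appendices contain all proofs.

\section{A Robust Higher-Order Estimator}\label{sec:upper}

We construct a lower confidence bound for $\|u\|\|v\|$ that is valid on all of $\calP$. On $\calH$ it is comparable to $|B|$ or larger, unless $|B|$ is already small. We then let a higher-order estimator move away from DML only as far as this bound permits.

Fix $K\ge3$ and a target rate $\delta\in[\rho_n,\tau_n]$. For Theorem~\ref{thm:main}, $K=3$ and $\delta=n^{-\beta}$. Let $k$ be the smallest resolution that is at least $\delta^{-d/(2s)}$. Then $n^{1+c}\le k\le n^2$ and
\begin{equation}\label{eq:k}
k^{-2s/d}+\sqrt k/n\lesssim\delta .
\end{equation}
If $\gamma\le s$, put $k'=k$. Otherwise let $k'$ be the smallest resolution that is at least $n\vee\delta^{-d/(2\gamma)}$, and let $k''$ be the smallest that is at least $\ell^{2d}k'$. Then $k''\le k$ for large $n$. We distinguish three cases and require
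\begin{equation}\label{eq:tune}
\begin{aligned}
&\text{Case A }(\gamma\le s): && k/n^{3/2}+k^2/n^3\lesssim K\delta,\\
&\text{Case B }(s<\gamma\le\gamma_1): && (kk'/n^3)^{1/2}\lesssim\delta,\\
&\text{Case C }(\gamma>\gamma_1): && k'^{3/2}/n^2+n^{-4\gamma/(2\gamma+d)}\lesssim\delta .
\end{aligned}
\end{equation}
Appendix~\ref{app:main} verifies \eqref{eq:tune} for our choices of $\delta$.

\subsection*{An inequality that holds at every law}

For a function $f$, define the residuals $e_a(f)=A-f(X)$ and $e_b(f)=Y-f(X)$. For the treatment-specific mean, use $e_a(f)=1-Af(X)$ and $e_b(f)=A\{Y-f(X)\}$. In each case
\begin{equation}\label{eq:res}
\E[e_a(f)h(X)]=\langle a-f,h\rangle,\qquad \E[e_b(f)h(X)]=\langle b-f,h\rangle .
\end{equation}

Use half of the sample to compute estimates $\check a,\check b,\check g$ that always obey the constraints defining $\calH$, and that on $\calH$ satisfy w.h.p.
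\begin{equation}\label{eq:prelim}
\|\check a-a\|_\infty\vee\|\check b-b\|_\infty\le\epsilon_s,\qquad
\|\check g-g\|_\infty\le\epsilon_\gamma,\qquad \epsilon_r:=\ell\,n^{-r/(2r+d)} .
\end{equation}
These are the usual sup-norm rates \citep{stone82}. Local polynomial estimators attain them by Bernstein's inequality, and the constraints are imposed by moving to the nearest point of a fine sup-norm net. We condition on this half of the sample.

Let $\tilde a=\Pi_k\,\mathrm{median}(\check a-\epsilon_s,\hat a,\check a+\epsilon_s)$, and put
\[
h_a=\tilde a-\hat a,\qquad
q_a(x)=\E\Big[\Pi_k(x,X)\frac{e_a(\tilde a)}{\check g(X)}\Big],\qquad
t_a=h_a+q_a .
\]
Define $h_b,q_b,t_b$ in the same way. On $\calH$, the functions $t_a,t_b$ approximate $u,v$. We use them as test functions in the Cauchy--Schwarz inequality.

For a resolution $j$, let $W_j(x)$ be $j$ times the $\nu$-measure of the $j$-cube containing $x$, and let $\nu_j(x)=\int\Pi_j^+(x,y)\,\nu(\mathrm dy)$. Put $\bar g=\Pi^+_{k'}\check g$. Define a weight $\omega$ and a penalty $H$ by
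\[
\begin{array}{lll}
\text{Case A:} & \omega=\nu_k, & H=0,\\[.5ex]
\text{Case B:} & \omega=W_{k''}+W_{k'}/\ell, & H=\ell^5\int(\nu_k-\nu_{k'})^2\dd x,\\[.5ex]
\text{Case C:} & \omega=|\bar g|+2/\ell, & H=\ell^5\int\{(\nu_k-\nu_{k'})^2+(\nu_{k'}-\bar g)^4\}\dd x .
\end{array}
\]
For $j\in\{a,b\}$, let
\[
V_j=\|h_j\|^2+2\langle h_j,q_j\rangle+\int\omega\,q_j^2\dd x+H .
\]
In Case A, $V_j=\|t_j\|^2$. In the other cases $V_j$ is a substitute for $\|t_j\|^2$ that is easier to estimate, and $H$ pays for the cubes on which the substitution fails.

\begin{lemma}\label{lem:cs}
For large $n$, every $P\in\calP$, $r\in\{u,v\}$ and $j\in\{a,b\}$, we have $V_j\ge0$ and
\[
|\langle r,t_j\rangle|\le\|r\|V_j^{1/2}+H .
\]
\end{lemma}

\begin{lemma}\label{lem:sharp}
Assume $\gamma\ge\gamma_0$ and \eqref{eq:tune}. On $\calH$, w.h.p.
\[
\|t_a-u\|^2+H\preceq\delta,\qquad V_a\le\|t_a\|^2+o(1)\|u\|^2+\ell^C\delta .
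\]
The same holds with $(b,v)$ in place of $(a,u)$.
\end{lemma}

\subsection*{Confidence limits without design assumptions}

A \emph{local term} of order $m\le4$ and size $\Gamma$ is a quantity $\vartheta=\E\,\phi(O_1,\dots,O_m)$ with a known kernel satisfying
\[
|\phi|\le C\,\Gamma\,1\{(X_1,\dots,X_m)\in E\}.
\]
Here $E$ is a set of Lebesgue measure $1/\Gamma$ on which all $m$ points share a $k'$-cube.

From the second half of the sample take four folds with independent Poisson$(N)$ sizes, where $N=n/16$. There are enough observations w.h.p.; if there are not, we return DML. Consider the tuples that have one point from each of the first $m$ folds. Let $\hat\vartheta$ be $N^{-m}$ times the sum of $\phi$ over these tuples, and let $N_E$ count those that lie in $E$. Put
\[
\hat\sigma=\ell^6\,\Gamma N^{-m}(1+N_E)^{1/2}.
\]
Call the sample \emph{crowded} if some $k'$-cube contains more than $\ell$ points of the first fold.

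\begin{lemma}\label{lem:conc}
Let $n\le k'\le n^2$. On $\calP$, w.h.p.\ either the sample is crowded or $|\hat\vartheta-\vartheta|\le\hat\sigma$. On $\calH$, w.h.p.\ the sample is not crowded and $\hat\sigma\preceq(\Gamma/n^m)^{1/2}+\Gamma/n^m$.
\end{lemma}

By \eqref{eq:res} and the kernel bounds, the quantities in Lemma~\ref{lem:cs} are linear combinations of a known constant and the following local terms.
\[
\begin{array}{l|c|c}
\text{Term} & \text{Order} & \text{Size}\\ \hline
\langle r,h_j\rangle,\ \|h_j\|^2 & 1 & 1\\
\langle r,q_j\rangle,\ \langle h_j,q_j\rangle,\ \int\nu_k^2,\ \int(|\bar g|+2/\ell)q_j^2 & 2 & k\\
\int\nu_kq_j^2=\E[Sq_j(X)^2] & 3 & k^2\\
\int W_iq_j^2,\ i\in\{k',k''\} & 3 & ki\\
\int\nu_{k'}^2 & 2 & k'\\
\int\bar g^{\,4-m}\nu_{k'}^m,\ 1\le m\le4 & m & k'^{\,m-1}
\end{array}
\]
We used $\int(\nu_k-\nu_{k'})^2=\int\nu_k^2-\int\nu_{k'}^2$. In the fourth row, $E$ asks that two points share a $k$-cube and that the third share their $i$-cube. In the other rows of order at least two, it asks that all points share a $k$-cube or a $k'$-cube.

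Combining the intervals $\hat\vartheta\pm\hat\sigma$ gives upper limits $\overline V_j,\overline H$ for $V_j,H$, and lower limits $\underline I_{r,j}$ for $|\langle r,t_j\rangle|$. Put
\[
\hat\lambda_r=\max_{j\in\{a,b\}}\frac{(\underline I_{r,j}-\overline H)_+}{\overline V_j^{1/2}},\qquad
R_0=(K-1)\hat\lambda_u\hat\lambda_v ,
\]
where a ratio is zero if $\overline V_j\le0$. Set $R=0$ if the sample is crowded or $R_0<\rho_n$. Otherwise set $R=R_0\wedge M$.

\begin{lemma}\label{lem:R}
On $\calP$, w.h.p.\ $R\le(K-1)\|u\|\|v\|$. If $\gamma\ge\gamma_0$ and \eqref{eq:tune} holds, then on $\calH$, w.h.p.\ $(|B|-R)_+\preceq\delta$.
\end{lemma}

\begin{lemma}\label{lem:init}
There is an estimator $\tilde\psi\in[-1,1]$ such that on $\calH$, w.h.p., $|\tilde\psi-\psi|\preceq\rho_n$ if $\gamma\ge s$, and $|\tilde\psi-\psi|\preceq\tau_n$ if $\gamma_0\le\gamma<s$.
\end{lemma}

We define $\rob$ as the point nearest to $\tilde\psi$ in the interval
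\begin{equation}\label{eq:interval}
[\dml-R,\ \dml+R],\qquad\text{or}\qquad[\dml-R,\ \dml]\ \text{ for the ECV}.
\end{equation}
If $(K-1)\|u\|\|v\|<\rho_n$, then $\rob=\dml$ w.h.p. For fixed $K$ this covers the usual condition $\|u\|\|v\|=o(n^{-1/2})$. Under that condition the Wald interval of DML is therefore unchanged.

\section{The Cost of a Faster Rate}\label{sec:lower}

Let the pilots be interior. We first define a finite measure $Q$ and a function $\zeta$ with $|\zeta|\le1/2$.

For the ECC, $Q$ makes $X$ uniform, and makes $A$ and $Y$ independent Bernoulli variables with means $\hat a$ and $\hat b$ given $X$. Take
\[
\zeta=\frac1{16}\Big\{\frac{A-\hat a}{\hat a(1-\hat a)}+\frac{Y-\hat b}{\hat b(1-\hat b)}\Big\}.
\]
For the ECV, set $Y=A$ and keep only the first summand. For the treatment-specific mean, $Q$ gives the outcomes $(A,Y)=(0,0),(1,0),(1,1)$ the Lebesgue densities $\hat a-1$, $1-\hat b$ and $\hat b$. On these outcomes, $16\zeta$ equals $1/(\hat a-1)$, $-1/(1-\hat b)$ and $1/\hat b$.

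Given functions $F\ge-1/2$ and $|G|\le1+F$ of $x$, let $P_{F,G}=Z^{-1}(1+F+G\zeta)Q$, where $Z\ge1/4$ is the normalizing constant. Direct calculation shows that $P_{F,G}\in\calP$, and that for all three functionals
\begin{equation}\label{eq:family}
g=\frac{1+F}{Z},\qquad u=v=\frac{G}{16(1+F)},\qquad
B=\|u\|\|v\|=\frac1{256Z}\int\frac{G^2}{1+F}\dd x .
\end{equation}

Fix a smooth function $0\le\varphi\le1$ with compact support in $(0,1)^d$ that equals one on $[1/4,3/4]^d$. Let $\varphi_I$ be its rescaling to a cube $I$. In this section $n\le k'\le k$ are any two resolutions. Let $J$ range over $k'$-cubes and $I$ over $k$-cubes, and set
\[
F=\sum_J\xi_J\varphi_J,\qquad G=\sum_J\eta_J\varphi_J\sum_{I\subset J}\varsigma_I\varphi_I .
\]
The $\varsigma_I$ are independent uniform signs. The pairs $(\xi_J,\eta_J)$ are independent draws from $\pi_0$ or from $\pi_1$, independent of the signs. For $\theta\to0$ and $w\ge1$ we use three choices.
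\begin{description}
\item[Pair 1.] Here $k'=k$. Under $\pi_0$, $(\xi,\eta)=(0,0)$. Under $\pi_1$, $(\xi,\eta)=(0,\theta)$.
\item[Pair 2.] Here $k'=k$ and $\eta=\xi$. Under $\pi_1$, $\xi=\pm\theta$ with equal probabilities. Under $\pi_0$, $\xi=w$ with probability $\theta^2/(w^2+\theta^2)$, and $\xi=-\theta^2/w$ otherwise. Both laws have mean zero and variance $\theta^2$.
\item[Pair 3.] Here $w$ is fixed. Under $\pi_0$, the values $(w,w)$, $(-\frac12,0)$ and $(\frac14,0)$ have probabilities
\[
\frac{\theta^2}{w^2},\qquad \frac{2\theta^2}3\Big(16w-\frac1w\Big),\qquad \frac{16\theta^2}3\Big(4w-\frac1w\Big),
\]
and the remaining mass is at $(0,0)$. Then $\E\xi=\E\xi^3=0$, $\E\eta^2=\theta^2$, and $m_2:=\E\xi^2\in[\theta^2,5w\theta^2]$. Under $\pi_1$, $\eta=\theta$ and $\xi=\pm m_2^{1/2}$ with equal probabilities.
\end{description}
All these values satisfy $\xi\ge-1/2$ and $|\eta|\le\xi\vee\frac12$, so $F$ and $G$ meet the conditions above. Let $\mathbb M_i$ be the mixture of $P_{F,G}^{\otimes n}$ under $\pi_i$.

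\begin{lemma}\label{lem:priors}
For each pair, $B\ge c_1\theta^2$ under $\pi_1$ for a constant $c_1>0$, and $\E_{\pi_0}B\le C\theta^2/w$. The laws drawn under $\pi_1$ lie in $\calH$ if $\theta\le ck^{-s/d}$ and $|\xi|\le ck'^{-\gamma/d}$. Up to an additive $o(1)$,
\[
\TV(\mathbb M_0,\mathbb M_1)\lesssim
\begin{cases}
\theta^2n/\sqrt k & \text{for Pair 1},\\
\theta^2w\,n^{3/2}/k & \text{for Pair 2, if }w^2\lesssim k/n,\\
\theta^2w\,n^3/k^2 & \text{for Pair 2, if }w\lesssim k/n,\\
C_w\theta^2\{n^{3/2}/\sqrt{kk'}+n^2/k'^{3/2}\} & \text{for Pair 3}.
\end{cases}
\]
\end{lemma}

Pair 1 is the classical construction and gives the rate $\rho_n$. Pair 3 gives the rest of Theorem~\ref{thm:main}(ii). Pair 2 allows $K$ to grow, and it shows how much robustness each gain in rate consumes.

\begin{theorem}\label{thm:frontier}
Let $\gamma=s<d/4$ and let the pilots be interior. For $K\ge3$, possibly depending on $n$, put
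\[
\delta_n(K)=\max\big\{\rho_n,\ (Kn^{3/2})^{-2s/(2s+d)},\ (Kn^3)^{-s/(s+d)}\big\}.
\]
For each of the three functionals and all large $n$,
\[
c\,\delta_n(K)\le\mathfrak R_n(K)\le\delta_n(K)(\log n)^C .
\]
\end{theorem}

The same pair exhibits laws at which a fast estimator loses to DML itself.

\begin{theorem}\label{thm:fail}
Let $\gamma=s<d/4$, let the pilots be interior, and let $\rho_n\le r_n=o(\tau_n)$. For any of the three functionals, suppose that $\sup_{P\in\calH}P(|T-\psi|>r_n)\to0$. Then for large $n$ there is $P_n\in\calP$ with
\[
P_n(|T-\psi|>r_n)\ge\tfrac12\qquad\text{and}\qquad
\rmse_{P_n}(\dml)\le Cn^{-1/2}(r_n/\rho_n)^{2+d/(2s)} .
\]
\end{theorem}

Suppose in particular that $T$ is minimax up to logarithms. Then at some law its mean squared error exceeds that of DML by a factor of at least $n^{(d-4s)/(d+4s)}$, up to logarithms.

\section{Concluding Remarks}\label{sec:end}

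The domination found by \citet{lmr26} extends far beyond $k=o(n)$, and its validity needs no assumption on the covariates. It does not always extend to the minimax rate. For $s\le\gamma<\gamma_2$ and interior pilots, an analyst must choose between the structure-agnostic guarantee and H\"older minimaxity.

The lower bounds rely on the covariate distribution being unknown. They say nothing about models with a known design. We have also not treated unequal smoothness of $a$ and $b$, adaptation to $(s,\gamma)$, the range $\gamma<\gamma_0$, or the exact logarithmic factors. The confidence limits in Section~\ref{sec:upper} were chosen to keep the proofs short, and they would need to be tightened for practical use.

\appendix

\section{Proofs of the Main Theorems}\label{app:main}

We first record some arithmetic. Let
\[
\beta_1(\gamma)=\frac{6s\gamma}{4s\gamma+d(s+\gamma)},\qquad \beta_2(\gamma)=\frac{8\gamma}{4\gamma+3d}.
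\]
Then $\beta_1\ge\beta_2$ if and only if $\gamma\le\gamma_1$. Also $\beta_1(s)=3s/(2s+d)$ and $\beta_2(\gamma_2)=4s/(4s+d)$. If $\delta=n^{-x}$, $k=\delta^{-d/(2s)}$ and $k'=\delta^{-d/(2\gamma)}$, then
\begin{equation}\label{eq:arith}
(kk'/n^3)^{1/2}\le\delta\iff x\le\beta_1(\gamma),\qquad
k'^{3/2}/n^2\le\delta\iff x\le\beta_2(\gamma).
\end{equation}
Both equivalences also hold with the inequalities reversed.

\subsection{Upper bounds in Theorems~\ref{thm:main} and~\ref{thm:frontier}}

\emph{Tuning.} In Case A, $\delta\gtrsim(Kn^{3/2})^{-2s/(2s+d)}$ gives $k/n^{3/2}\lesssim K\delta$, and $\delta\gtrsim(Kn^3)^{-s/(s+d)}$ gives $k^2/n^3\lesssim K\delta$. This covers both $\delta=\tau_n$ and $\delta=\delta_n(K)$. In Cases B and C, the bounds on $k'$ in \eqref{eq:tune} follow from \eqref{eq:arith} if $\delta^{-d/(2\gamma)}\ge n$, and from \eqref{eq:k} otherwise. In Case C we also have $4\gamma/(2\gamma+d)\ge\beta_2\ge\beta$. So \eqref{eq:tune} holds.

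\emph{Robustness.} Always $|\rob-\dml|\le R\le M$. By Lemma~\ref{lem:R},
\[
\rmse_P(\rob)\le\rmse_P(\dml)+(K-1)\|u\|\|v\|+n^{-1},
\]
which implies \eqref{eq:rob}.

\emph{Rate.} Let $Z_n=\dml-\E\dml$. By Hoeffding's inequality, $|Z_n|\le\ell n^{-1/2}$ w.h.p. The distance from $\psi$ to the interval \eqref{eq:interval} is at most $|Z_n|+(|B|-R)_+$. For the ECV this uses $B\ge0$. Projection onto an interval is a contraction, so
\[
|\rob-\psi|\le|\tilde\psi-\psi|+|Z_n|+(|B|-R)_+ .
\]
On $\calH$ the right side is $\preceq\delta$ w.h.p., by Lemmas~\ref{lem:R} and~\ref{lem:init}. Since $\rob$ is bounded, the same bound holds for its root mean squared error.

\emph{Domination.} For the ECV with $K=3$, w.h.p.\ $R\le2B$. If $2B<\rho_n$, this forces $R=0$ and $\rob=\dml$. If $2B\ge\rho_n$, then w.h.p.\ $0\le\dml-\rob\le2B$, and so $|\rob-\psi|\le|Z_n|+B$. In this case
\[
\E(|Z_n|+B)^2\le\{1+2/(\sqrt n\rho_n)\}^2B^2\le\{1+o(1)\}\mse_P(\dml).
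\]
In both cases the exceptional event contributes at most $n^{-2}$. This proves \eqref{eq:dom}.\qed

\subsection{Lower bounds in Theorems~\ref{thm:main} and~\ref{thm:frontier}}

\emph{Reduction.} Suppose that $\E_P|T-\psi|\le KB+Cn^{-1/2}$ for the laws drawn under $\pi_0$. By \eqref{eq:family}, this holds if $T$ is $K$-robust. Lemma~\ref{lem:priors} gives
\[
\E_{\mathbb M_0}|T-\dml|\le CK\theta^2/w+Cn^{-1/2}.
\]
Take $w=C_1K$ with $C_1$ large, and suppose that $\theta^2\gg n^{-1/2}$. By Markov's inequality, the event $\{|T-\dml|\le c_1\theta^2/4\}$ has $\mathbb M_0$-probability at least $7/8$. If $\TV(\mathbb M_0,\mathbb M_1)\le1/8$, it has $\mathbb M_1$-probability at least $3/4$.

Under $\pi_1$ we have $|\dml-\psi|\ge3c_1\theta^2/4$ with probability tending to one. Hence some law drawn under $\pi_1$ has $P(|T-\psi|\ge c_1\theta^2/2)\ge1/2$. It remains to make the total variation small while keeping these laws in $\calH$.

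To prove a lower bound of order $\delta$, take $\theta^2=c_0\delta$, and let $k$ be the smallest resolution that is at least $\delta^{-d/(2s)}$. The small constant $c_0$ is chosen last. It ensures $\theta\le ck^{-s/d}$.

\emph{The rate $\rho_n$.} Use Pair 1 with $\delta=\rho_n\asymp\sqrt k/n$. The total variation is $O(c_0)$. This proves Theorem~\ref{thm:main}(ii) for $\gamma\ge\gamma_2$, and the first term in Theorem~\ref{thm:frontier}. Here the law under $\pi_0$ is also in $\calH$. The reduction then shows that no estimator at all has worst-case error $o(\rho_n)$ on $\calH$.

\emph{Theorem~\ref{thm:main}(ii) for $\gamma<\gamma_2$.} Put $\bar\gamma=\gamma\vee s$, so that $\beta=\beta_1(\bar\gamma)\vee\beta_2(\bar\gamma)$. Use Pair 3 with $\delta=n^{-\beta}$. Let $k'$ be the smallest resolution that is at least $\delta^{-d/(2\bar\gamma)}$, so that $k'\le k$. By \eqref{eq:arith},
\[
(kk'/n^3)^{1/2}\ge\delta,\qquad k'^{3/2}/n^2\ge\delta\ge n^{-1/2}.
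\]
Hence $k'\ge n$, and the total variation is $O(C_wc_0)$. Under $\pi_1$ we have $|\xi|\le(5wc_0\delta)^{1/2}\le ck'^{-\gamma/d}$ for small $c_0$. The reduction applies.

In every law used, $1/4\le1+F+G\zeta\le3w$, and the $X$-marginal of $Q$ has density in $[1,4]$. So the covariate density lies in $[1/(48w),48w]$. This proves the last assertion of Theorem~\ref{thm:main}.

\emph{The other terms in Theorem~\ref{thm:frontier}.} Use Pair 2 with $\delta=\delta_n(K)$, and recall that $\delta\gtrsim\sqrt k/n$. If the second term is the maximum, then $K\delta\asymp k/n^{3/2}$, so $w^2\lesssim k/n$. If the third term is the maximum, then $K\delta\asymp k^2/n^3$, so $wn/k\lesssim k/(n^2\delta)\lesssim1$. In either case Lemma~\ref{lem:priors} bounds the total variation by $O(c_0)$, uniformly in $K$.\qed

\subsection{Proof of Theorem~\ref{thm:fail}}

Use Pair 2 with $c_1\theta^2=4r_n$. Choose $k\asymp r_n^{-d/(2s)}$ with $\theta\le ck^{-s/d}$, and put $w=c_0k/(n^{3/2}r_n)$. Then $w\to\infty$ because $r_n=o(\tau_n)$, and $w^2\lesssim k/n$ because $r_n\ge\rho_n$. For small $c_0$ the total variation is at most $1/8$.

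The laws under $\pi_1$ lie in $\calH$ and have $B\ge4r_n$. So the event $\{|T-\dml|\ge2r_n\}$ has $\mathbb M_1$-probability $1-o(1)$, and $\mathbb M_0$-probability at least $7/8-o(1)$. By Markov's inequality, $B\le Cr_n/w$ with $\pi_0$-probability at least $7/8$. Some law $P_n$ with this bound on $B$ therefore gives the event probability at least $3/4-o(1)$.

Since $\rho_n^{2+d/(2s)}=n^{-2}$, we have $r_n/w\asymp n^{-1/2}(r_n/\rho_n)^{2+d/(2s)}$. Thus $\rmse_{P_n}(\dml)\lesssim r_n/w=o(r_n)$, and both claims follow.\qed

\section{Proofs of the Lemmas}

\subsection{Proof of Lemma~\ref{lem:cs}}

For every law, $h_j$ and $r$ are bounded, $|q_j|\le CW_k$, and $|\nu_{k'}|\le CW_{k'}$. We shall find a union $\calL$ of $k$-cubes such that
\begin{equation}\label{eq:light}
\|q_j1_\calL\|^2\le\int\omega q_j^2\dd x,\qquad \int_{\calL^c}W_k^2\dd x\le CH/\ell .
\end{equation}
The second bound gives $\int_{\calL^c}|q_j|\dd\nu\le CH/\ell$. For large $n$ it follows that
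\[
\|h_j+q_j1_\calL\|^2\le V_j,\qquad |\langle r,q_j1_{\calL^c}\rangle|\le H .
\]
The Cauchy--Schwarz inequality then proves the lemma.

On each $k$-cube $I$, $q_j^2$ is a polynomial of degree at most $2D$, so $\int_Iq_j^2\dd\nu=\int_I\nu_kq_j^2\dd x$. In Case A, take $\calL=[0,1]^d$. In the other cases $\omega\ge0$, so the first bound in \eqref{eq:light} holds once $\nu_k\le\omega$ on $\calL$. We use that all norms on polynomials of bounded degree on a cube are equivalent. Put $y_I=\sup_I|\nu_k-\nu_{k'}|$.

\emph{Case B.} Let $z_I$ be $y_I$ plus the absolute value of the average of $\nu_k-\nu_{k'}$ over the $k''$-cube containing $I$. Norm equivalence and Jensen's inequality give
\[
k^{-1}\sum_Iz_I^2\le C\int(\nu_k-\nu_{k'})^2\dd x .
\]
On a $k''$-cube, the polynomial $\nu_{k'}$ oscillates by at most $C\ell^{-2}W_{k'}\le W_{k'}/(2\ell)$, and the average of $\nu_k$ is $W_{k''}$. Hence
\[
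\nu_k\le W_{k''}+W_{k'}/(2\ell)+z_I\qquad\text{on }I .
\]
Let $\calL$ be the union of the cubes with $z_I\le W_{k'}/(2\ell)$. On $\calL$, $\nu_k\le\omega$. On the other cubes, $W_k\le CW_{k'}+z_I\le C\ell z_I$. This gives \eqref{eq:light}.

\emph{Case C.} Put $y_I'=\sup_I|\nu_{k'}-\bar g|$. Let $\calL$ be the union of the cubes with $y_I\vee y_I'\le1/\ell$. On $\calL$, $\nu_k\le\omega$. Since $\bar g$ is bounded, on the other cubes
\[
W_k^2\le C(1+y_I^2+y_I'^{\,2})\le C\ell^4(y_I^2+y_I'^{\,4}).
\]
Summing over $I$ and using norm equivalence gives \eqref{eq:light}.\qed

\subsection{Proof of Lemma~\ref{lem:sharp}}

Work on the event \eqref{eq:prelim}. On $\calH$ the norms $\|\cdot\|$ and $\|\cdot\|_2$ are equivalent. The median in the definition of $\tilde a$ is pointwise within $|u|\wedge2\epsilon_s$ of $a$. Therefore
\[
\|a-\tilde a\|_2\le Ck^{-s/d}+(\|u\|_2\wedge2\epsilon_s).
\]
We have $q_a=\Pi_k\{(a-\tilde a)g/\check g\}$ and $\Pi_k\tilde a=\tilde a$. So
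\[
t_a-u=\Pi_k\{(a-\tilde a)(g/\check g-1)\}-(a-\Pi_ka).
\]
It follows that
\[
\|t_a-u\|\lesssim k^{-s/d}+\epsilon_s\epsilon_\gamma,\qquad \|q_a\|\lesssim\|u\|+k^{-s/d}.
\]
If $\gamma\ge s$, then $\epsilon_s^2\epsilon_\gamma^2\preceq\rho_n\le\delta$. If $\gamma_0\le\gamma<s$, the only target used is $\delta=\tau_n$, and $\gamma\ge\gamma_0$ is exactly the condition $\epsilon_s^2\epsilon_\gamma^2\preceq\tau_n$. Thus $\|t_a-u\|^2\preceq\delta$. This finishes Case A.

In Cases B and C,
\[
\int(\nu_k-\nu_{k'})^2\dd x\le\|g-\Pi^+_{k'}g\|_2^2\lesssim k'^{-2\gamma/d}\le\delta .
\]
In Case C we also have $\int(\nu_{k'}-\bar g)^4\dd x\lesssim\epsilon_\gamma^4\preceq\delta$, by \eqref{eq:tune}. So $H\preceq\delta$. Finally, $\omega-g\to0$ uniformly and $g\ge1/M$. Hence $V_a\le\|t_a\|^2+o(1)\|q_a\|^2+H$.\qed

\subsection{Proof of Lemma~\ref{lem:conc}}

If some $k'$-cube has probability above $2\ell/N$, the sample is crowded w.h.p., by the Poisson lower tail bound. Suppose that no cube does.

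For a $k'$-cube $J$, let $U_J$ be the sum of $\phi/\Gamma$ over the tuples in $J$. Let $N_J$ count those that lie in $E$. The pairs $(U_J,N_J)$ are independent across $J$, and $|U_J|\le CN_J$. Set both to zero if some fold has more than $8\ell$ points in $J$. By the Poisson upper tail bound, this changes nothing w.h.p. By the Cauchy--Schwarz inequality and $k'\le n^2$, it changes the means of the two sums by $o(1)$.

After truncation $N_J\le L:=(8\ell)^4$, so each sum has variance at most $CL\,\E N_E$. Bernstein's inequality gives, w.h.p.,
\[
\frac{N^m}{\Gamma}|\hat\vartheta-\vartheta|+|N_E-\E N_E|\le C\{(L\ell\,\E N_E)^{1/2}+L\ell\}.
\]
In particular $\E N_E\le2N_E+CL\ell$ and $N_E\le2\E N_E+CL\ell$. The right side of the display is thus at most $C\ell^5(1+N_E)^{1/2}$, which proves the first claim.

On $\calH$ the covariate density is bounded. Each cube count then has bounded mean, so the sample is not crowded w.h.p. Also $\E N_E\le CN^m/\Gamma$, which gives the bound on $\hat\sigma$.\qed

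\subsection{Proof of Lemma~\ref{lem:R}}

When all the confidence limits are correct, Lemma~\ref{lem:cs} gives $\hat\lambda_r\le\|r\|$. With Lemma~\ref{lem:conc}, this proves the first claim.

Now let $P\in\calH$ and put $\kappa=K-1\ge2$. Combine Lemma~\ref{lem:conc} with the table of local terms, \eqref{eq:k} and \eqref{eq:tune}. Every radius used is $\preceq\delta$, except that the third-order radius in Case A is $\preceq\kappa\delta$. By Lemma~\ref{lem:sharp}, there is $\Delta=\ell^C\delta$ such that w.h.p.
\[
\|t_a-u\|^2\le\Delta,\qquad
\underline I_{r,a}-\overline H\ge|\langle r,t_a\rangle|-\Delta,\qquad
\overline V_a\le\|t_a\|^2+o(1)\|u\|^2+\kappa\Delta .
\]
The same holds for $(b,v)$. It suffices to show that $|B|\ge\ell^2\Delta$ implies $R\ge|B|$.

By symmetry suppose that $\|u\|\ge\|v\|$, so that $\|u\|^2\ge\ell^2\Delta$. Put $\mu=(1+\kappa/\ell)^{1/2}$. The displayed bounds give
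\[
\overline V_a^{1/2}\le\{1+o(1)\}\mu\|u\|,\qquad \hat\lambda_u\ge\{1-o(1)\}\|u\|/\mu .
\]
If $\|v\|^2\ge\ell\Delta$, the same argument with $t_b$ gives $\hat\lambda_v\ge\{1-o(1)\}\|v\|/\mu$. Otherwise
\[
|\langle v,t_a\rangle-B|\le\|v\|\Delta^{1/2}\le\ell^{1/2}\Delta=o(|B|),
\]
and the test function $t_a$ gives $\hat\lambda_v\ge\{1-o(1)\}|B|/(\mu\|u\|)$. In both cases
\[
R_0\ge\{1-o(1)\}\frac{\kappa}{1+\kappa/\ell}\,|B|\ge|B| .
\]
Since $\rho_n\le|B|\le M$ and the sample is not crowded, $R\ge|B|$.\qed

\subsection{Proof of Lemma~\ref{lem:init}}

In both cases below, the final estimate is truncated to $[-1,1]$.

\emph{The case $\gamma_0\le\gamma<s$.} Take $\delta=\tau_n$ and write
\[
B=\langle u,t_b\rangle+\langle v,t_a\rangle-\langle t_a,t_b\rangle+\langle u-t_a,v-t_b\rangle .
\]
The last term is $\preceq\tau_n$ by Lemma~\ref{lem:sharp}. The others are sums of local terms of order and size $(1,1)$, $(2,k)$ and $(3,k^2)$. Lemma~\ref{lem:conc} estimates them with error $\preceq k/n^{3/2}\asymp\tau_n$. Correct $\dml$ by this estimate of its bias.

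\emph{The case $\gamma\ge s$.} Let $k\asymp n^{2d/(4s+d)}$, and work on the event \eqref{eq:prelim}. Apply DML with pilots $\check a,\check b$ to the second half of the sample. It remains to estimate $\check B=\int(a-\check a)(b-\check b)g\dd x$.

Put $p_a=(a-\check a)g/\check g$ and $p_b=(b-\check b)g/\check g$. These have bounded $C^s$ norms and sup norms $O(\epsilon_s)$. Since $\check g^2/g=\check g-(g-\check g)+(g-\check g)^2/g$,
\[
\check B=\int p_ap_b\,\check g\dd x-\int p_ap_b\,(g-\check g)\dd x+O(\epsilon_s^4).
\]
By orthogonality, the first integral equals $\int(\Pi_kp_a)p_b\check g\dd x+O(k^{-2s/d})$. Its main part is $\E[e_b(\check b)\Pi_kp_a(X)]$, a local term of order two and size $k$.

For the second integral, let $k_0$ be the smallest resolution that is at least $n$. Put $k_i=2^{di}k_0$, and write $k=k_L$. Let $D_0=\Pi_{k_0}$ and $D_i=\Pi_{k_i}-\Pi_{k_{i-1}}$. For $p\in\{p_a,p_b\}$ we have $\|D_0p\|_2\lesssim\epsilon_s$, and $\|D_ip\|_2\lesssim k_i^{-s/d}$ for $i\ge1$. Expand the integral as
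\[
\sum_{i,j\ge0}\int D_ip_a\,D_jp_b\,(g-\check g)\dd x,
\]
and keep the terms with $i+j\le L$. The omitted terms with $ij=0$ total $O(\epsilon_s^2k^{-s/d})$. The other omitted terms total $O(L\epsilon_s(kn)^{-s/d})$. Both bounds are $\preceq\rho_n$, as is $\epsilon_s^4$.

Each of the $O(\log^2n)$ retained terms is a difference of two local terms, with $k_0$ in the role of $k'$. The part containing $g$ has order three and size $O(k_ik_j)=O(kn)$. The part containing $\check g$ has order two and size $O(k)$. By Lemma~\ref{lem:conc}, each is estimated with error $\preceq\sqrt k/n\asymp\rho_n$.\qed

\subsection{Proof of Lemma~\ref{lem:priors}}

\emph{Bias and smoothness.} Under $\pi_1$, $F$ and $G$ tend to zero uniformly, so $Z\in[1/2,5]$. Also $|G|=\theta$ on a set of Lebesgue measure at least $4^{-d}$. By \eqref{eq:family}, $B\ge c_1\theta^2$.

Under $\pi_1$, derivatives of order $i$ of $G/(1+F)$ are $O(\theta k^{i/d})$, and those of $F$ are $O(|\xi|k'^{\,i/d})$. Interpolation gives $\|u\|_{C^s}\lesssim\theta k^{s/d}$ and $\|F\|_{C^\gamma}\lesssim|\xi|k'^{\gamma/d}$. This proves membership in $\calH$.

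Under $\pi_0$, a cube has $\xi_J=w$ with probability at most $\theta^2/w^2$, and on such a cube $G^2/(1+F)\le w$. Elsewhere $G^2/(1+F)\le2\theta^4/w^2$. Hence $\E_{\pi_0}B\le C\theta^2/w$.

\emph{Poissonization.} Observe a Poisson process with intensity $8n(1+F+G\zeta)Q$. Its total mass is at least $2n$, so it has at least $n$ points with probability $1-o(1)$. Given $F$, $G$ and their number, the points are independent with law $P_{F,G}$. It therefore suffices to bound the total variation between the two Poisson mixtures. These are products over the $k'$-cubes.

Fix a cube $J$, and put $t=n/k\le t'=n/k'\le1$. In the rest of the proof, inner products and norms of functions of $O$ are those of $L^2(8nQ)$. Put
\[
\chi=\zeta\varphi_J\sum_{I\subset J}\varsigma_I\varphi_I,\qquad h=\xi\varphi_J+\eta\chi .
\]
Relative to intensity $8nQ$, the likelihood ratio on $J$ is
\[
\calE(h)=\exp\Big(-8n\int h\dd Q\Big)\prod_i\{1+h(O_i)\}.
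\]
Let $L_0$ and $L_1$ be its averages over the signs and over $\pi_0$ and $\pi_1$. Norms of likelihood ratios are taken under the reference process.

\emph{A second-moment bound.} The identity $\E[\calE(h)\calE(h')]=\exp\langle h,h'\rangle$ gives
\[
\|L_1-L_0\|_{L^2}^2=\sum_{m\ge0}\frac1{m!}\big\|\E_{\pi_1}h^{\otimes m}-\E_{\pi_0}h^{\otimes m}\big\|^2 .
\]
We have $\|\varphi_J\|^2\le Ct'$, and $\E\chi^{\otimes l}=0$ for odd $l$. For an independent copy $\chi'$, we have $\langle\chi,\chi'\rangle=\sum_I\varsigma_I\varsigma_I'c_I$. There are $k/k'$ coefficients, each at most $Ct$, so $\sum_Ic_I^2\le Ctt'$. Khintchine's inequality gives
\[
\|\E\chi^{\otimes2j}\|^2=\E\langle\chi,\chi'\rangle^{2j}\le\frac{(2j)!}{j!}(Ctt')^j .
\]
Let $\Delta_{ij}=|\E_{\pi_1}\xi^i\eta^{2j}-\E_{\pi_0}\xi^i\eta^{2j}|$. Expand $h^{\otimes m}$, apply the triangle inequality, and use $\binom{i+l}{l}/\sqrt{(i+l)!}\le2^{(i+l)/2}/\sqrt{i!\,l!}$. The result is
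\begin{equation}\label{eq:fock}
\|L_1-L_0\|_{L^2}\le\Sigma:=\sum_{i,j\ge0}\Delta_{ij}\Big\{\frac{(Ct')^i(Ctt')^j}{i!\,j!}\Big\}^{1/2}.
\end{equation}

For Pair 1, $L_0=1$. For Pairs 2 and 3, $\pi_1$ gives probability $1/2$ to $0<\eta\le\xi\le1$. On that event $h\ge0$ and $\calE(h)\ge e^{-Ct'}$, so $L_1\ge c$. In every case the squared Hellinger distance on $J$ is thus at most $C\Sigma^2$. Squared Hellinger distances are subadditive over products. So the total variation is at most $C\sqrt{k'}\,\Sigma$.

For Pair 1, the only nonzero differences are $\Delta_{0j}=\theta^{2j}$ with $j\ge1$. So $\Sigma\lesssim\theta^2t$, which gives the first bound.

For Pair 2, $t'=t$. We have $\Delta_{ij}=0$ if $i+2j\le2$, and $\Delta_{ij}\le2\theta^2w^{i+2j-2}$ otherwise. If $tw^2\lesssim1$, then $\Sigma\lesssim\theta^2wt^{3/2}$, which gives the second bound.

For Pair 3, $\Delta_{i0}=0$ for $i\le3$, and $\Delta_{01}=0$. Every other difference is at most $C_w\theta^2w^{i+2j}$. So $\Sigma\le C_w\theta^2(t'^2+t'\sqrt t\,)$, which gives the fourth bound.

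\emph{A first-moment bound.} For Pair 2, write $h=\xi h_0$ with $h_0=\varphi_J+\chi$, and put $\alpha=8n\int|h_0|\dd Q\le Ct$. Expand $\calE(\xi h_0)$ in powers of $\xi$. Its coefficients are bounded in absolute value by those of $e^{\xi\alpha}\prod_i\{1+\xi|h_0(O_i)|\}$, whose expectation is $e^{2\xi\alpha}$. The $m$th coefficient therefore has $L^1$ norm at most $(Ct)^m/m!$. If $tw\lesssim1$, then
\[
\|L_1-L_0\|_{L^1}\le\sum_{m\ge3}2\theta^2w^{m-2}\frac{(Ct)^m}{m!}\lesssim\theta^2wt^3 .
\]
Summing over the $k$ cubes gives the third bound.\qed

\end{document}
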